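# The Noise Threshold of Geodesically Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adversarial error in the function values can be tolerated when minimizing a 1-Lipschitz geodesically convex function. Suppose that a minimizer lies within distance $r$ of a known point, the target accuracy is $\epsilon r$, and $Q$ queries are allowed. On $d$-dimensional hyperbolic space of curvature $-\kappa$, the threshold is
$$\min\{r,\kappa^{-1/2}\}\cdot\max\Big\{\frac{\epsilon\log Q}{d},\ \epsilon^2\sqrt{\frac{\log Q}{d}}\Big\}$$
up to universal constants, for all small $\epsilon$ and all $Q$ between a fixed polynomial and $e^{cd}$. No Hadamard manifold with curvature at least $-\kappa$ is harder. The same formula holds for $n\times n$ positive definite matrices when $\epsilon\lesssim n^{-1/2}$ and $\log Q\lesssim n$. There $\kappa\asymp 1/n$ is the normalized Ricci curvature, which is far smaller than the extreme sectional curvature.

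## 1 Introduction

A learning algorithm rarely sees the function that it is meant to minimize. For example, the population risk may be convex, while the algorithm can only evaluate an empirical or simulated risk that is uniformly close to it. This surrogate can be discontinuous and full of spurious minima, and repeating a query does not reduce its error. How large can the error be before efficient optimization becomes impossible?

In Euclidean space the answer is known. Consider a 1-Lipschitz convex function on a ball of radius $r$ in $\mathbb R^d$, to be minimized to accuracy $\epsilon r$. Belloni et al. [1] showed that simulated annealing tolerates errors of order $r\epsilon/d$. Singer and Vondrák [18] gave exponential lower bounds for erroneous oracles. Risteski and Li [17] then identified the threshold for polynomially many queries as $r\max\{\epsilon/d,\epsilon^2/\sqrt d\}$, up to logarithmic factors.

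Many objectives in statistics and learning are convex only along the geodesics of a negatively curved manifold. Examples include robust covariance estimation, and means and medians of hyperbolic embeddings. With exact subgradients, much is known about such problems: convergence rates [19], curvature-dependent lower bounds [3, 4], and recently an ellipsoid method for locally symmetric spaces [21]. Zeroth-order methods with exact or unbiased values are studied in [11, 13]. Hamilton and Moitra [6] showed that noise rules out acceleration in the hyperbolic plane. To our knowledge, the threshold for adversarial errors has not been determined on any negatively curved space.

Both halves of the Euclidean argument meet an obstacle. Simulated annealing is analyzed through rapid mixing. That analysis extends to nonnegative curvature [5], but under negative curvature isoperimetric constants can decay exponentially with the diameter [15]. The Euclidean lower bound builds convex functions from affine pieces, and hyperbolic space has no nonconstant affine functions.

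**Contributions.** We prove matching upper and lower bounds. They say that the radius $r$ in the Euclidean threshold must be replaced by the *effective radius*
$$\rho:=\big(1/r+\sqrt\kappa\,\big)^{-1},$$
where the Ricci curvature is at least $-(d-1)\kappa$.

- On every Hadamard manifold, a Metropolis walk of length $Q$ tolerates errors of order $\rho\epsilon\log Q/d$, once $Q$ exceeds a fixed polynomial (Theorem 1).
- If the curvature is evenly spread over directions, smoothing tolerates $\rho\epsilon^2/\sqrt d$ in polynomial time, and $\rho\epsilon^2\sqrt{\log Q/d}$ with $Q$ queries (Theorem 2).
- On hyperbolic space and on positive definite matrices, no algorithm does better, in the parameter ranges given in Section 3 (Theorem 3).

Thus the tolerable error stops growing once $r$ exceeds $\kappa^{-1/2}$, even though the permitted suboptimality $\epsilon r$ keeps growing. Our algorithms need only star-convexity about a minimizer, whereas the hard instances are convex.

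**Techniques.** We bound the time that the Metropolis walk takes to reach a near-optimal set, and never ask it to mix. For this we use three devices of Zhang, Liang and Charikar [20]: conductance restricted to the suboptimal region, a lower bound on it from a measure-expanding flow, and its stability under uniform perturbations. Our flow follows geodesics to the minimizer, so its loss of volume is controlled by Ricci curvature alone. The lower bound hides a random direction behind a decoy, as in [17, 18]. Its new ingredient is a convex funnel around a long geodesic that initially narrows at rate $1/\rho$ instead of $1/r$. We build the funnel from the squared length of a Killing field.

**Notation.** We write $\operatorname{dist}$, $\exp_x$ and $\log_x$ for the distance, the exponential map and its inverse, and $B(x,t)$ for a closed ball. Tangent spaces along a geodesic are identified by parallel transport. The Jacobi operator $\mathsf R_v\succeq0$ is defined by $\langle\mathsf R_vu,u\rangle=-\sec(u,v)\,|u\wedge v|^2$. We let $K$ be the least number with $\sec\ge-K$, and set $\zeta:=r/\rho=1+r\sqrt\kappa$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

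## 2 Algorithms and main results

We first fix the oracle model. We then give two algorithms and a lower bound.

### 2.1 The oracle model

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. A function on it is *convex* if it is convex along every geodesic.

**Assumption 1 (manifold and objective).**

- $M$ is a Hadamard manifold of dimension $d\ge2$ with $\operatorname{Ric}\ge-(d-1)\kappa$.
- The function $f:M\to\mathbb R$ is convex and 1-Lipschitz. It attains its minimum $f^*$ at a point $x^*\in B(o,r)$, where $o$ and $r$ are known.
- The oracle is a Borel function $\tilde f$ with $\sup_M|\tilde f-f|\le\nu$.

Since $\operatorname{tr}\mathsf R_v=-\operatorname{Ric}(v,v)$, the first item implies $K\le(d-1)\kappa$.

Fix $\epsilon\in(0,1]$. An algorithm may query $\tilde f$ anywhere, adaptively and at random. It *succeeds* if its output satisfies $f(\hat x)\le f^*+\epsilon r$. The *noise threshold* $\nu^*(Q)$ is the supremum of all $\nu$ for which some $Q$-query algorithm succeeds with probability at least $2/3$ on every instance. In running times, evaluating $\exp$ or $\operatorname{dist}$ and choosing an orthonormal frame count as single operations.

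### 2.2 Reduction to a hitting time

The algorithms work with the penalized function
$$F(x):=\tfrac12\big(f(x)+(\operatorname{dist}(o,x)-r)_+\big),$$
and with $\tilde F$, defined in the same way from $\tilde f$. The function $F$ is 1-Lipschitz, its minimum is $F^*=F(x^*)$, and $|\tilde F-F|\le\nu/2$. The only form of convexity that the upper bounds use is star-convexity:
$$F(\exp_x(t\log_xx^*))\le(1-t)F(x)+tF^*\qquad(0\le t\le1).\tag{1}$$

Let $V:=\{x:F(x)>F^*+\epsilon r/4\}$. Every point outside $V$ has $f\le f^*+\epsilon r/2$. Each of our algorithms returns the iterate with the smallest value of $\tilde f$. When $\nu\le\epsilon r/4$, it therefore succeeds as soon as one iterate leaves $V$.

Write $D(x):=\operatorname{dist}(x,x^*)$ and $\bar D(x):=\max\{D(x),3r\}$. Then
$$F(x)-F^*\ge\frac{\epsilon}{12}\,\bar D(x)\qquad\text{for all }x\in V.\tag{2}$$
For $D\le3r$ this follows from the definition of $V$. For $D>3r$, the penalty gives $F-F^*\ge(D-2r)/2\ge D/6$.

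### 2.3 The Metropolis walk

> **Algorithm 1.** Set $\xi:=24d/(\epsilon\rho)$ and $\delta:=1/\xi$. A *proposal from $x$* is the point $\exp_x(v)$, with $v$ uniform in the ball of radius $\delta$ in $T_xM$.
>
> 1. Let $x_0$ be a proposal from $o$.
> 2. For $t=0,\dots,N-1$, draw a proposal $y$ from $x_t$. With probability $\frac12\min\{1,e^{-\xi(\tilde F(y)-\tilde F(x_t))}\}$ set $x_{t+1}=y$. Otherwise set $x_{t+1}=x_t$.

**Theorem 1.** *Under Assumption 1 with $\nu\le\epsilon r/4$, Algorithm 1 succeeds with probability at least $2/3$ whenever*
$$N\ge\frac{C\zeta d^3\log d}{\epsilon^3}\,\exp\Big(\frac{48\,d\nu}{\epsilon\rho}\Big).$$

In particular, errors of order $\rho\epsilon/d$ cost only a constant factor in time.

*Proof sketch.* Push a subset of $V$ a short distance toward $x^*$. By (2), the density $e^{-\xi F}$ rises, and at our temperature this gain exceeds the loss of volume. The image is therefore heavier than the set itself, so part of it lies outside the set. This forces the walk to leave every subset of $V$ at an inverse-polynomial rate. Replacing $F$ by $\tilde F$ reduces that rate by a factor of at most $e^{\xi\nu}$. Appendix B gives the proof.

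### 2.4 Smoothing in tangent spaces

When $\epsilon\gg d^{-1/2}$, averaging the oracle is more robust than the walk. The permissible averaging radius depends on the curvature that a random direction encounters. To measure it, define
$$k(v):=\begin{cases}\|\mathsf R_v\|_{\rm op}^{1/2}&\text{if }M\text{ is a symmetric space},\\ \sqrt K\,|v|&\text{otherwise.}\end{cases}$$

**Assumption 2 (evenly spread curvature).** For some $\Lambda\ge1$, a tangent vector $z\sim N(0,I/d)$ satisfies $\mathbb E\,k(z)\le\Lambda\sqrt\kappa$.

Every Hadamard manifold with $\sec\ge-\kappa$ satisfies this assumption with $\Lambda=1$. Section 3 shows that positive definite matrices satisfy it with $\Lambda=4$, although there $K/\kappa\asymp n$.

> **Algorithm 2.** Set $\sigma:=\epsilon\rho/(300\Lambda)$, $\eta:=\epsilon\rho/(180d^{5/2})$ and $x_0:=o$. For $t=0,\dots,N-1$, draw $z\sim N(0,I/d)$ in $T_{x_t}M$ and set
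> $$g_t=\frac d\sigma\big(\tilde F(\exp_{x_t}\sigma z)-\tilde F(x_t)\big)z,\qquad x_{t+1}=\exp_{x_t}(-\eta g_t).$$

Gradient estimators of this form appear in [11, 13]. The Euclidean case of part (i) below is due to [17].

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\nu\le\rho\epsilon^2/(4500\Lambda\sqrt d)$ and $N\ge5400\,\zeta d^{5/2}/\epsilon^2$, then Algorithm 2 succeeds with probability at least $2/3$.*

*(ii) Let $d^{-1/2}\le\gamma\le1$ satisfy $\gamma\sqrt K\le\Lambda\sqrt\kappa$. If $\nu\le\rho\epsilon^2\gamma/(22500\Lambda)$, then some algorithm succeeds with probability at least $2/3$ using $e^{d\gamma^2}\operatorname{poly}(\Lambda,d,\zeta,1/\epsilon)$ queries.*

Part (ii) bounds only the number of queries. Its algorithm searches an exponentially large net.

*Proof sketch.* The smoothed function need not be convex. We show that it still decreases in the direction of $x^*$ at a rate of order $\epsilon$. The oracle error changes its gradient by $O(\nu\sqrt d/\sigma)$, which gives (i). For (ii), one batch of queries is reweighted to evaluate the smoothed function at distance $\gamma\sigma$ in all directions. Appendix C gives the proof.

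### 2.5 A matching lower bound

**Theorem 3.** *Let $M$ be a Hadamard symmetric space with $\operatorname{Ric}=-(d-1)\kappa<0$ that satisfies Assumption 2. Let $r>0$, $Q\ge2$ and $\gamma:=\sqrt{\log Q/d}$. Suppose that*
$$\max\{\epsilon,\gamma\}\le\frac c\Lambda\sqrt{\frac\kappa K}\qquad\text{and}\qquad\nu\ge C\Lambda\,\rho\,\epsilon\,\gamma\max\{\epsilon,\gamma\}.$$
*Then every $Q$-query algorithm succeeds with probability at most $1/3$ on some instance of Assumption 1.*

*Proof sketch.* Suppose that $\epsilon\ge\gamma$; the other case follows by scaling the function. The objective descends with slope about $\epsilon$ along a random geodesic from $o$, inside a funnel of initial width $\sigma$. Every query is nearly orthogonal to this geodesic. If the wall of the funnel leans inward with slope at least a multiple of $\epsilon$, then it conceals the descent exactly from all queries outside $B(o,\sigma)$. Inside that ball, the values fluctuate by only $O(\epsilon\sigma\gamma)$, which the oracle can erase.

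A flat convex funnel of length $r$ can lean by only $\sigma/r$. Negative curvature allows a slope of order $\sigma/\rho$, so we may take $\sigma$ of order $\rho\epsilon$. Appendix D gives the proof.

## 3 Applications to hyperbolic space and positive definite matrices

We now combine the three theorems on the two manifolds that are most common in applications.

**Corollary 1.** *On $d$-dimensional hyperbolic space of curvature $-\kappa$, for all $r>0$, $\epsilon\le c$ and $(Cd\zeta/\epsilon)^C\le Q\le e^{cd}$,*
$$\nu^*(Q)\asymp\min\{r,\kappa^{-1/2}\}\cdot\max\Big\{\frac{\epsilon\log Q}{d},\ \epsilon^2\sqrt{\frac{\log Q}{d}}\Big\}.$$
*On every $d$-dimensional Hadamard manifold with $\sec\ge-\kappa$, the threshold is at least a constant multiple of this quantity.*

*Proof.* Here $\Lambda=1$ and $K\le\kappa$. Apply Theorem 1 with $\nu=\rho\epsilon\log Q/(96d)$, and Theorem 2(ii) with $\gamma^2=\log Q/(2d)$. Each uses at most $\sqrt Q\operatorname{poly}(d,\zeta,1/\epsilon)\le Q$ queries. On hyperbolic space, Theorem 3 gives the converse. ∎

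Next let $\mathbb P_n$ be the manifold of $n\times n$ real positive definite matrices, with the metric $\langle U,W\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}W)$.

**Corollary 2.** *On $\mathbb P_n$, for all $r>0$, $\epsilon\le c/\sqrt n$ and $(Cn(1+r)/\epsilon)^C\le Q\le e^{cn}$,*
$$\nu^*(Q)\asymp\min\{r,\sqrt n\}\cdot\max\Big\{\frac{\epsilon\log Q}{n^2},\ \frac{\epsilon^2\sqrt{\log Q}}{n}\Big\}.$$

*Proof.* The space $\mathbb P_n$ is the Riemannian product of a line and the symmetric space $\mathbb P_n^1$ of matrices with determinant one. At the identity, $\mathsf R_UW=\frac14[U,[U,W]]$. If $U$ has eigenvalues $\lambda_i$, then $\mathsf R_U$ has the eigenvalues $(\lambda_i-\lambda_j)^2/4$ for $i<j$, and its other eigenvalues vanish. Hence
$$K=\tfrac12,\qquad\operatorname{tr}\mathsf R_U=\tfrac14\big(n|U|^2-(\operatorname{tr}U)^2\big),\qquad k(U)=\tfrac12(\lambda_{\max}-\lambda_{\min}).$$
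On either space we may take $\kappa=n/(4(d-1))\asymp1/n$, where $d\asymp n^2$ is its dimension. On $\mathbb P_n^1$ the Ricci bound is then an equality.

Let $G$ have independent standard Gaussian entries. Since $k$ ignores multiples of the identity, on either space
$$\mathbb E\,k(z)=d^{-1/2}\,\mathbb E\,k\big(\tfrac12(G+G^\top)\big)\le d^{-1/2}\,\mathbb E\|G\|_{\rm op}\le2\sqrt{n/d}\le4\sqrt\kappa.$$
So $\Lambda=4$, and the algorithms apply as in Corollary 1. Theorem 3 applies to $\mathbb P_n^1$. Composing its instances with the projection $\mathbb P_n\to\mathbb P_n^1$ transfers it to $\mathbb P_n$. ∎

A bound in terms of sectional curvature would saturate at $r\asymp1$. The true threshold keeps growing until $r\asymp\sqrt n$, and so can be larger by a factor of order $\sqrt n$.

## 4 Conclusion

Negative curvature lowers the noise threshold of convex optimization by a factor of order $1+r\sqrt\kappa$. On the spaces of Section 3 this loss is unavoidable, and the relevant $\kappa$ is the normalized Ricci curvature.

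Some cases remain open. For $\epsilon\le\sqrt{\log Q/d}$, the walk attains the threshold in time proportional to its number of queries. For larger $\epsilon$, our efficient algorithms can lose a factor $\sqrt{\log Q}$. Our lower bound for $\mathbb P_n$ does not cover $\epsilon\gg n^{-1/2}$. We also do not know whether Theorem 2 needs Assumption 2.

## Appendix A. Facts from Riemannian geometry

We use the following standard facts about the manifolds of Assumption 1; see [2, 7, 16].

**(G1)** The distance is convex on $M\times M$, and its square is smooth. The function $\frac12\operatorname{dist}(\cdot,p)^2$ has gradient $-\log_xp$ at $x$. Its Hessian $H$ satisfies $I\preceq H\preceq(1+\sqrt K\operatorname{dist}(x,p))I$.

**(G2)** Let $j(x,y)$ be the Jacobian determinant of $\exp_x$ at $\log_xy$. Then $j(x,y)=j(y,x)$, because the Wronskian of two Jacobi fields is constant. For a unit vector $v$, volume comparison gives
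$$0\le\frac{d}{dt}\log j(x,\exp_xtv)\le(d-1)\sqrt\kappa.$$
The volume element in polar coordinates is $t^{d-1}j\,dt\,dv$.

**(G3)** Let $J$ be a Jacobi field along $t\mapsto\exp_xtv$, and let $k=k(v)$. The Jacobi equation gives $|J''|\le k^2|J|$, and integrating it yields
$$|J(1)-J(0)-J'(0)|\le(\cosh k-1)|J(0)|+\Big(\frac{\sinh k}k-1\Big)|J'(0)|.$$

**(G4)** By the trigonometric inequality of Zhang and Sra [19], for all $v\in T_xM$,
$$\operatorname{dist}(\exp_xv,p)^2\le\operatorname{dist}(x,p)^2-2\langle v,\log_xp\rangle+\big(1+\sqrt K\operatorname{dist}(x,p)\big)|v|^2.$$

**(G5)** In a Hadamard symmetric space, the curvature tensor $R$ is parallel and the curvature operator is semidefinite. Therefore
$$|\langle R(u_1,u_2)u_3,u_4\rangle|\le\langle\mathsf R_{u_1}u_2,u_2\rangle^{1/2}\langle\mathsf R_{u_3}u_4,u_4\rangle^{1/2}.\tag{3}$$
Let $p$ and $y$ move along geodesics with velocities $u_0$ and $u_1$, and put $S=\mathsf R_{\log_py}^{1/2}$. Solving $J''=S^2J$ in the second variation formula gives
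$$\big(\tfrac12\operatorname{dist}(p,y)^2\big)''=\langle u_1,S\coth S\,u_1\rangle-2\Big\langle u_1,\frac S{\sinh S}u_0\Big\rangle+\langle u_0,S\coth S\,u_0\rangle.\tag{4}$$

Finally, $k$ is a seminorm. In the symmetric case this follows from $\langle\mathsf R_vu,u\rangle=\langle\mathsf R_uv,v\rangle$, which gives $k(v)=\sup_{|u|=1}|\mathsf R_u^{1/2}v|$. In both cases $k$ is invariant under parallel transport, and $k(v)\le\sqrt K|v|$.

## Appendix B. Proof of Theorem 1

### B.1 Proof of the theorem

Let $\mu$ and $\tilde\mu$ be the measures with densities $e^{-\xi(F-F^*)}$ and $e^{-\xi(\tilde F-F^*)}$. We use the same letters for the densities. Let $\omega_d$ be the volume of the Euclidean unit ball. A proposal from $x$ has density
$$p(x,y)=\frac{\mathbf 1\{\operatorname{dist}(x,y)\le\delta\}}{\omega_d\delta^d\,j(x,y)}.$$
By (G2), this density is symmetric, and $1\le j\le2$ on its support. Hence the kernel $P$ of Algorithm 1 is reversible with respect to $\tilde\mu$. It is also lazy: it stays in place with probability at least $1/2$.

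The first lemma is a Cheeger inequality for a killed chain; compare [9] and [20, Lemma 2].

**Lemma 1.** *Let $P$ be lazy and reversible with respect to a finite measure $\pi$. Suppose that $\int_AP(x,A^c)\,\pi(dx)\ge\Phi\,\pi(A)$ for all Borel $A\subset V$. If $x_0$ has density at most $L$ with respect to $\pi$, then*
$$\Pr(x_0,\dots,x_N\in V)\le\sqrt{L\,\pi(M)}\;e^{-N\Phi^2/2}.$$

**Lemma 2.** *For Algorithm 1 and $\pi=\tilde\mu$, we may take $\Phi=e^{-\xi\nu}\epsilon/(4000d)$.*

It remains to bound $L\,\tilde\mu(M)$. On $B(o,\delta)$ we have $F-F^*\le r+\delta$, so we may take
$$L=e^{\xi(r+\nu/2)+1}/(\omega_d\delta^d).$$
At distance $t$ from $o$ we have $F-F^*\ge(t-r)/2$. Since $d\sqrt\kappa\le\xi/4$, fact (G2) gives
$$\tilde\mu(M)\le e^{\xi(r+\nu)/2}\,d\,\omega_d\int_0^\infty t^{d-1}e^{-\xi t/4}\,dt=e^{\xi(r+\nu)/2}\,\omega_d\,d!\,(4\delta)^d.$$
The same bound holds for $\mu(M)$. Thus $\log(L\,\tilde\mu(M))\le C(d\zeta/\epsilon+d\log d)$. For the stated $N$, the two lemmas show that the walk leaves $V$ with probability at least $2/3$. ∎

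### B.2 Proof of Lemma 1

Let $\Gamma(dx,dy)=\pi(dx)P(x,dy)$, and let $u\in L^2(\pi)$ vanish outside $V$. Apply the hypothesis to the sets $\{u^2>t\}$, integrate over $t$, and use Cauchy–Schwarz:
$$\Phi\|u\|^2\le\tfrac12\int|u(x)^2-u(y)^2|\,d\Gamma\le\Big(\tfrac12\int(u(x)-u(y))^2\,d\Gamma\Big)^{1/2}\sqrt2\,\|u\|.$$
Hence $\langle u,(I-P)u\rangle\ge\Phi^2\|u\|^2/2$. By laziness, $P_V:=\mathbf 1_VP\mathbf 1_V$ is positive semidefinite, so $\|P_V\|\le1-\Phi^2/2$. If $g$ is the initial density, the probability in question equals $\langle g,P_V^N\mathbf 1_V\rangle$. The bounds $\|g\|^2\le L$ and $\|\mathbf 1_V\|^2\le\pi(M)$ finish the proof. ∎

### B.3 Proof of Lemma 2

Let $h:=\delta/(2d)$. On $V$ we have $D>\epsilon r/4\ge2h$. Let $T:V\to M$ move each point a distance $h$ toward $x^*$. This map is injective. In polar coordinates about $x^*$, fact (G2) shows that its Jacobian satisfies
$$0\ge\log\operatorname{Jac}T\ge-hd\Big(\frac2D+\sqrt\kappa\Big)\ge-\frac{hd}\rho\cdot\frac{\bar D}D.$$
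By (1) and (2),
$$\xi\big(F(x)-F(Tx)\big)\ge\frac{\xi h}D\cdot\frac{\epsilon\bar D}{12}=\frac{2hd}\rho\cdot\frac{\bar D}D.$$
Fix a Borel set $A\subset V$. Changing variables gives $\mu(TA)\ge e^{hd/\rho}\mu(A)$. Since $hd/\rho=\epsilon/(48d)$, we obtain
$$\mu(TA\setminus A)\ge\frac\epsilon{48d}\,\mu(A).\tag{5}$$

We turn (5) into a bound on transitions by an overlap argument, as in [12]. Define
$$W:=\tfrac12\int_A\int_{A^c}p(x,y)\min\{\mu(x),\mu(y)\}\,dy\,dx.$$
The density $\mu$ changes by a factor of at most $e$ over a distance $\delta$. So both $\int_Ap(x,A^c)\,\mu(dx)$ and $\int_{A^c}p(y,A)\,\mu(dy)$ are at most $2eW$.

Let $y=Tx$. The ball $B(x,\delta-h)$ has volume at least $\omega_d\delta^d/2$. On it, both $p(x,\cdot)$ and $p(y,\cdot)$ are at least $1/(2\omega_d\delta^d)$. Therefore
$$p(x,A^c)+p(y,A)\ge\tfrac14.$$
Integrate this inequality against $\mu(dy)$ over $TA\setminus A$. In the first term, change variables to $x\in A$, using $\operatorname{Jac}T\le1$ and $\mu(Tx)\le e\,\mu(x)$. The result is
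$$\tfrac14\,\mu(TA\setminus A)\le2e(e+1)W.$$
Together with (5), this gives $W\ge\epsilon\,\mu(A)/(4000d)$.

Finally, the ratio $\tilde\mu/\mu$ lies in $[e^{-\xi\nu/2},e^{\xi\nu/2}]$. Hence $\int_AP(x,A^c)\,\tilde\mu(dx)\ge e^{-\xi\nu/2}W$ and $\mu(A)\ge e^{-\xi\nu/2}\tilde\mu(A)$, which proves the lemma. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of the theorem

Throughout, $\sigma=\epsilon\rho/(300\Lambda)$, $z\sim N(0,I/d)$ and $a:=\Lambda\sigma\sqrt\kappa\le\epsilon/300$. For $m\in T_xM$, define
$$F_x(m):=\mathbb E\,F(\exp_x(m+\sigma z)).$$

**Lemma 3.** *Let $x\in V$ and $u=\log_xx^*$. If $|m|\le\sigma$ and $k(m)\le a$, then*
$$\text{(a) }\ \langle\nabla F_x(m),u\rangle\le-\frac{\epsilon}{15}\bar D(x),\qquad\text{(b) }\ |\nabla F_x(m)|\le2,\qquad\text{(c) }\ F_{\exp_xm}(0)\le F_x(m)+\frac{\epsilon}{100}|m|.$$

**Part (i).** Condition on $x_t=x\in V$. With exact values, Gaussian integration by parts would give $\mathbb Eg_t=\nabla F_x(0)$. The oracle error changes $\mathbb E\langle g_t,u\rangle$ by at most
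$$\frac d\sigma\cdot\frac\nu2\,\mathbb E|\langle z,u\rangle|\le\frac{\nu\sqrt d}{2\sigma}D\le\frac\epsilon{30}\bar D.$$
By Lemma 3(a), $\mathbb E\langle g_t,u\rangle\le-\epsilon\bar D/30$. Since $\nu\le\sigma$, we also have $\mathbb E|g_t|^2\le d^2\,\mathbb E[(|z|+1)^2|z|^2]\le6d^2$. Now apply (G4), noting that $1+\sqrt KD\le\sqrt d\,\bar D/\rho$:
$$\mathbb E\,D(x_{t+1})^2-D(x)^2\le-\eta\bar D\Big(\frac\epsilon{15}-\frac{6\eta d^{5/2}}\rho\Big)=-\frac{\eta\epsilon\bar D}{30}\le-\frac{\eta\epsilon r}{10}.$$
Let $\tau$ be the exit time from $V$. Summing this drift up to $\tau$ and using $D(x_0)\le r$ gives $\mathbb E\tau\le10r/(\eta\epsilon)=1800\,\zeta d^{5/2}/\epsilon^2$. Markov's inequality proves (i).

**Part (ii).** Let $\ell:=\gamma\sigma$, so that $\nu\le\epsilon\ell/75$. The condition on $\gamma$ ensures that Lemma 3 applies whenever $|m|\le\ell$. Starting from $o$, repeat the following step $N:=\lceil150r/(\epsilon\ell)\rceil+1$ times.

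1. At the current point $x$, fix an $(\epsilon\ell/150)$-net $\mathcal N$ of the sphere of radius $\ell$ in $T_xM$, with $|\mathcal N|\le(C/\epsilon)^d$.
2. For every $m\in\mathcal N$, estimate $\mathbb E\tilde F(\exp_x(m+\sigma z))-\tilde F(x)$ to within $\epsilon\ell/150$.
3. Move to $\exp_xm$, where $m$ has the smallest estimate.

One batch of queries serves all $m$ in step 2. Indeed, the quantity to be estimated is the mean of
$$\big(\tilde F(\exp_x\sigma z)-\tilde F(x)\big)\exp\Big(\frac{d\langle z,m\rangle}\sigma-\frac{d|m|^2}{2\sigma^2}\Big).$$
The second moment of this variable is at most $e^{d\gamma^2}\mathbb E(|\sigma z+2m|+\nu)^2\le11\sigma^2e^{d\gamma^2}$. Use medians of means with $Ce^{d\gamma^2}(\epsilon\gamma)^{-2}\log(N|\mathcal N|)$ queries per step. Then all estimates in all steps are accurate with probability at least $2/3$, and the total number of queries is as claimed.

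Suppose that the estimates are accurate and that $x\in V$. Put $\Delta:=\epsilon\ell/75$.

- By Lemma 3(a), $F_x(\ell u/|u|)\le F_x(0)-5\Delta$.
- By Lemma 3(b), some net point has value at most $F_x(0)-4\Delta$.
- Each estimate is within $\epsilon\ell/150+\nu/2\le\Delta$ of $F_x(m)-\tilde F(x)$. So the chosen $m$ has $F_x(m)\le F_x(0)-2\Delta$.
- By Lemma 3(c), the next iterate $x'$ has $F_{x'}(0)\le F_x(0)-\Delta$.

The potential $F_x(0)$ starts below $F^*+2r$ and never falls below $F^*$. Since $N\Delta>2r$, some iterate lies outside $V$. ∎

### C.2 Proof of Lemma 3

We need a pointwise comparison.

**Claim 1.** *For $v\in T_xM$ and $y=\exp_xv$,*
$$|(d\exp_x)_vu-\log_yx^*|\le(e^{k(v)}-1)|u|+(1+k(v))|v|.$$

The variable $k(\sigma z)$ has mean at most $a$. As a function of the standard Gaussian vector $\sqrt d\,z$, it has Lipschitz constant at most $\sigma\sqrt{K/d}\le a$. An $L$-Lipschitz function $\psi$ of such a vector satisfies $\mathbb Ee^\psi\le e^{\mathbb E\psi+L^2/2}$ [10]. Therefore
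$$\mathbb E\,e^{k(m)+k(\sigma z)}\le e^{2a+a^2/2}\le1+3a.\tag{6}$$

Let $v=m+\sigma z$ and $y=\exp_xv$. By (G3), $\|(d\exp_x)_v\|\le e^{k(v)}$. Since $F$ is differentiable almost everywhere, dominated convergence gives
$$\nabla F_x(m)=\mathbb E\big[(d\exp_x)_v^*\,\nabla F(y)\big].$$
With (6), this proves (b).

Wherever $F$ is differentiable, (1) gives $\langle\nabla F(y),\log_yx^*\rangle\le F^*-F(y)\le F^*-F(x)+|v|$. Combining this with Claim 1, (2) and (6),
$$\langle\nabla F_x(m),u\rangle\le-\frac\epsilon{12}\bar D+3aD+\mathbb E\big[(2+k(v))|v|\big].$$
We have $\mathbb E|v|^2\le2\sigma^2$ and $\mathbb Ek(v)^2\le2\,\mathbb E(e^{k(v)}-1)\le6a$. So the last term is at most $4\sigma\le\epsilon\bar D/225$. Since $\frac1{12}-\frac1{100}-\frac1{225}\ge\frac1{15}$, part (a) follows.

For (c), we use a Jacobi field estimate in the manner of [8]. Consider the curve
$$\alpha(t):=\exp_{\exp_x(tm)}\big(\sigma z+(1-t)m\big),\qquad0\le t\le1.$$
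It joins $\exp_x(m+\sigma z)$ to $\exp_{\exp_xm}(\sigma z)$. Its velocity is $J(1)$, for a Jacobi field with $J(0)=m$ and $J'(0)=-m$. Since $(\cosh k-1)+(\sinh k/k-1)\le e^k-1$, fact (G3) bounds the length of $\alpha$ by $(e^{k(m)+k(\sigma z)}-1)|m|$. Parallel transport preserves the law of $z$, and $F$ is 1-Lipschitz. Taking expectations and using (6) proves (c). ∎

**Proof of Claim 1.** Write $k=k(v)$. By (G3),
$$|(d\exp_x)_vu-u|\le\Big(\frac{\sinh k}k-1\Big)|u|\le(e^k-1-k)|u|.$$
Let $U(t):=\log_{\exp_x(tv)}x^*$. Then $U'=-Hv$, where $H$ is the Hessian of $\frac12D^2$, and $|U(t)|\le|u|+|v|$ on $[0,1]$.

We have $|Hv|\le|v|+k|U|$. When $k(v)=\sqrt K|v|$, this is (G1). In a symmetric space, (4) gives $H=S\coth S$ with $S=\mathsf R_U^{1/2}$. The bound then follows from $\lambda\coth\lambda\le1+\lambda$ and $|Sv|^2=\langle\mathsf R_vU,U\rangle\le k^2|U|^2$.

Integrating gives $|U(1)-u|\le|v|+k(|u|+|v|)$. Adding this to the first estimate proves the claim. ∎

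## Appendix D. Proof of Theorem 3

### D.1 The hard functions

The symbols $\sigma$ and $D$ have new meanings in this appendix. Set
$$\gamma_1:=\sqrt{\frac{2\log(150Q)}d}\le5\gamma,\quad\theta:=\max\{4\epsilon,\gamma_1\},\quad b:=4\Lambda\sqrt\kappa,\quad\sigma:=1600\Lambda\rho\theta,\quad s_0:=6\theta\sigma.$$
Here $\kappa\le K$, since the Ricci bound is an equality. For a small enough $c$, the hypothesis therefore gives
$$3\sigma\sqrt K\le1,\qquad10s_0\le\sigma\le r,\qquad\gamma_1\sqrt K\le\sqrt\kappa/10.\tag{7}$$

Let $w$ be uniform on the unit sphere of $T_oM$. Since $\mathbb E|z|\ge1/2$, Assumption 2 gives $\mathbb Ek(w)\le b/2$. So the set $\mathcal W:=\{w:k(w)\le b\}$ has probability at least $1/2$.

Fix $w\in\mathcal W$ and let $c_w(s):=\exp_o(sw)$. Let $X$ be the Killing field that generates the transvections along $c_w$. On this geodesic, $X=\dot c_w$ and $\nabla X=0$. Define
$$q_w(y):=|X(y)|^2-1,\qquad D_w(y,s):=\operatorname{dist}(y,c_w(s)).$$
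A Killing field is a Jacobi field along every geodesic. Since the curvature is nonpositive, $q_w$ is convex. Moreover, write $y=\exp_{c_w(s)}v$, $S=\mathsf R_v^{1/2}$ and $\omega=\dot c_w(s)$. The Jacobi equation gives
$$X(\exp_{c_w(s)}tv)=\cosh(tS)\,\omega,\qquad\text{so}\qquad q_w(y)=|\sinh(S)\,\omega|^2\ge0.\tag{8}$$

By (G1), the set $\Omega_w:=\{(y,s):0\le s\le r,\ D_w(y,s)\le3\sigma\}$ is a compact convex subset of $M\times\mathbb R$. On it, define
$$\Psi_w(y,s):=\frac{D_w^2}{4\sigma}\Big(1+\frac1{1-s/(2r)}\Big)+\frac{\beta(s)\,q_w(y)}\sigma-\theta s,\qquad\beta(s):=\frac{1-e^{-bs}}{50b^2}.$$
The hard function is
$$f_w:=\frac{2\epsilon}\theta\,G_w,\qquad G_w(x):=\min_{(y,s)\in\Omega_w}\big\{2\operatorname{dist}(x,y)+\Psi_w(y,s)\big\}.$$

**Lemma 4.** *For every $w\in\mathcal W$, the function $\Psi_w$ is convex on $\Omega_w$.*

**Lemma 5.** *There is a Borel function $G_0$ with the following property. For each $x\in M$, if $w$ is uniform on $\mathcal W$, then with probability at least $1-24/(150Q)$,*
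$$|G_w(x)-G_0(x)|\le3s_0\gamma_1\qquad\text{and}\qquad G_w(x)\ge-\theta s_0.\tag{9}$$

### D.2 Proof of the theorem

By Lemma 4 and (G1), $G_w$ is a partial minimum of a jointly convex function, so it is convex. It is also 2-Lipschitz. All terms in its definition other than $-\theta s$ are nonnegative, so its minimum is $-\theta r$, attained at $c_w(r)$. Hence $f_w$ satisfies Assumption 1, with $f_w^*=-2\epsilon r$.

Let $f_0:=(2\epsilon/\theta)G_0$. Define $\tilde f_w(x):=f_0(x)$ where (9) holds, and $\tilde f_w(x):=f_w(x)$ elsewhere. For a large enough $C$,
$$|\tilde f_w-f_w|\le\frac{2\epsilon}\theta\cdot3s_0\gamma_1=36\,\epsilon\sigma\gamma_1\le\nu.$$

Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output are at most $2Q$ points, none of which depends on $w$. By Lemma 5, condition (9) holds at all of them with probability at least $1-48/150>2/3$. On this event, the run on $\tilde f_w$ is identical to the run on $f_0$, and its output satisfies
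$$f_w(\hat x)\ge-2\epsilon s_0>-\epsilon r=f_w^*+\epsilon r.$$
Averaging over the random choices, we find a $w$ for which the algorithm succeeds with probability at most $1/3$. ∎

### D.3 Proof of Lemma 4

We drop the subscript $w$. Dots denote derivatives along a geodesic $(y,s)$ in $\Omega$. Put $E:=D^2/2$ and $\chi:=\dot y-\dot s\,X(y)$.

**Claim 2.** *At every point of $\Omega$,*
$$\dot s^2q\le2\ddot E,\qquad|\chi|^2\le4\ddot E,\qquad\sqrt q\le1.2\min\{bD,1\},\qquad|\nabla q|\le4b\sqrt q.$$

The flow of a Killing field preserves the length of that field. Hence $\langle\nabla q,X\rangle=0$, and so $\dot q=\langle\nabla q,\chi\rangle$. Claim 2 now gives
$$|\dot s\,\dot q|\le4b\,|\dot s|\sqrt q\,|\chi|\le4\sqrt8\,b\,\ddot E.$$
We have $\beta\ge0$, $\ddot q\ge0$, $0\le\beta'\le1/(50b)$ and $|\beta''|\le1/50$. The second derivative of $\beta(s)q(y)$ is therefore
$$\beta\ddot q+2\beta'\dot s\dot q+\beta''\dot s^2q\ge-\frac{8\sqrt8+2}{50}\,\ddot E\ge-\frac12\ddot E.$$
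It follows that $D^2/4+\beta q$ is convex.

The function $D^2/(1-s/(2r))$ is also convex. Indeed, $D$ is convex, and $(t,l)\mapsto t^2/l$ is convex and nondecreasing in $t$ for $t\ge0$, $l>0$. Thus $\Psi$ is a sum of convex functions. ∎

**Proof of Claim 2.** Use the notation of (8), so that $|v|=D$. By (7), the eigenvalues of $S$ lie in $[0,1]$. Let $u:=\dot y-\dot s\,(\cosh S)^{-1}\omega$. Completing the square in (4) gives
$$\ddot E=\langle u,S\coth S\,u\rangle+\dot s^2\langle\omega,S\tanh S\,\omega\rangle\ge|u|^2+\tfrac12\dot s^2q.$$
Here we used $\lambda\coth\lambda\ge1$ and $\sinh^2\lambda\le2\lambda\tanh\lambda$ on $[0,1]$. By (8), $\chi=u-\dot s\tanh(S)\sinh(S)\,\omega$, so $|\chi|^2\le2|u|^2+2\dot s^2q$. The first two inequalities follow.

For the third, note that $\sinh\lambda\le1.2\lambda$ on $[0,1]$, that $|S\omega|\le1$, and that $|S\omega|^2=\langle\mathsf R_\omega v,v\rangle\le b^2D^2$.

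For the fourth, let $Y$ be a parallel unit field along $t\mapsto\exp_{c_w(s)}tv$. Every Killing field satisfies $\nabla_v\nabla_YX=R(v,X)Y$ along this geodesic. Since $\nabla X=0$ at $t=0$ and $R$ is parallel, integrating (8) gives
$$\nabla_YX(y)=R(v,\bar X)Y,\qquad\bar X:=\frac{\sinh S}S\,\omega.$$
By (3),
$$|\langle\nabla q,Y\rangle|=2\,|\langle R(v,\bar X)Y,X(y)\rangle|\le2\,|S\bar X|\,k(X(y))=2\sqrt q\;k(X(y)).$$
Finally, $\cosh\lambda-1\le\lambda$ on $[0,1]$, so
$$k(X(y))\le k(\omega)+\sqrt K\,|(\cosh S-I)\omega|\le b+\sqrt K\,bD\le2b.\qquad∎$$

### D.4 Proof of Lemma 5

We use Lévy's inequality [10, 14]. If $\psi$ is $L$-Lipschitz on the unit sphere of $\mathbb R^d$, then
$$\Pr\big(|\psi(w)-\operatorname{med}\psi|>Lt\big)\le4e^{-dt^2/2}.\tag{10}$$
We apply it three times with $t=\gamma_1$. Each application fails with probability at most $4/(150Q)$, and conditioning on $\mathcal W$ at most doubles the total. This accounts for the probability in the lemma.

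Write $x=\exp_o(t_xv)$ with $|v|=1$ and $t_x\ge0$. The first two applications give
$$\langle v,w\rangle\le\gamma_1\qquad\text{and}\qquad\langle\mathsf R_vw,w\rangle\ge\kappa/4.\tag{11}$$
To see the second inequality, let $\psi(w)=|\mathsf R_v^{1/2}w|$. This function is $\sqrt K$-Lipschitz, and $\mathbb E\psi^2=(d-1)\kappa/d\ge\kappa/2$. Integrating (10) gives $\mathbb E(\psi-\operatorname{med}\psi)^2\le8K/d\le K\gamma_1^2$. Outside the exceptional event, (7) therefore gives $\psi\ge\sqrt{\kappa/2}-2\gamma_1\sqrt K\ge\sqrt\kappa/2$.

From now on, assume (11) and $w\in\mathcal W$. For $y=\exp_o(tv)$ with $0\le t\le2\sigma$, equation (8) gives $q_w(y)\ge t^2\kappa/4$. Consequently,
$$\sigma\,\partial_s\Psi_w(y,0)=-t\langle v,w\rangle+\frac{t^2}{8r}+\frac{q_w(y)}{50b}-\sigma\theta\ \ge\ \frac{t^2}{800\Lambda\rho}-(t+\sigma)\theta=\Big(\frac{2t^2}\sigma-t-\sigma\Big)\theta.\tag{12}$$

By convexity, a point $(y_1,s_1)\in\Omega_w$ attains the minimum that defines $G_w(x)$ if both of the following hold:

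- **(O1)** $-\nabla_y\Psi_w(y_1,s_1)$ is a subgradient of $2\operatorname{dist}(x,\cdot)$ at $y_1$.
- **(O2)** $\partial_s\Psi_w(y_1,s_1)\,(s-s_1)\ge0$ for all $s\ge0$.

**Case $t_x\ge\sigma$.** Let $t:=\min\{t_x,2\sigma\}$, $y_1:=\exp_o(tv)$ and $s_1:=0$. Since $t\ge\sigma$, inequality (12) gives (O2).

We have $\Psi_w(\cdot,0)=\operatorname{dist}(o,\cdot)^2/(2\sigma)$. Its gradient at $y_1$ points away from $o$ and has length $t/\sigma\le2$. If $y_1=x$, this proves (O1). Otherwise the length is exactly 2 and the gradient points toward $x$, which again proves (O1). Therefore
$$G_w(x)=2(t_x-t)+\frac{t^2}{2\sigma}\ge0.$$
This value does not depend on $w$. We take it as $G_0(x)$, and (9) holds.

**Case $t_x<\sigma$.** For $s\in[0,s_0]$ we have $D_w(x,s)\le1.1\sigma$, so $(x,s)\in\Omega_w$. On this interval, (G1), Claim 2 and the convexity of $D_w^2/(1-s/(2r))$ give
$$\sigma\,\partial_s^2\Psi_w(x,s)\ge\frac12-\frac{q_w(x)}{50}\ge0.4.$$
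By (12), $\sigma\,\partial_s\Psi_w(x,0)\ge-2\sigma\theta$. Since $0.4s_0>2\sigma\theta$, the derivative is positive at $s_0$. Hence the minimizer $s_1$ of $\Psi_w(x,\cdot)$ on $[0,s_0]$ satisfies (O2) with $y_1=x$. Condition (O1) holds too, because Claim 2 gives
$$|\nabla_y\Psi_w(x,s_1)|\le\frac{3D_w}{2\sigma}+\frac{4b\cdot1.2\,bD_w}{50b^2\sigma}<2.$$
We conclude that
$$G_w(x)=\phi_x(w):=\min_{0\le s\le s_0}\Psi_w(x,s)\ \ge\ -\theta s_0.$$

The function $\phi_x$ is defined on all of $\mathcal W$, and we claim that it is $3s_0$-Lipschitz there. Fix $s\le s_0$ and $w,w'\in\mathcal W$.

- By (G3) and (7), $\exp_o$ is $1.2$-Lipschitz on the ball of radius $s_0$. Thus $|D_w^2-D_{w'}^2|\le2.2\sigma\cdot1.2s_0|w-w'|$. The first term of $\Psi$ therefore changes by at most $2s_0|w-w'|$.
- Apply (8) with base point $o$. With Claim 2, it gives $|q_w(x)-q_{w'}(x)|\le2.4\,b\sigma\cdot1.2|w-w'|$. Since $\beta(s)\le s_0/(50b)$, the second term of $\Psi$ changes by at most $s_0|w-w'|$.

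Taking the minimum over $s$ proves the claim.

Extend $\phi_x$ to the whole sphere by $w\mapsto\min_{w'\in\mathcal W}\{\phi_x(w')+3s_0|w-w'|\}$. Let $G_0(x)$ be the median of this extension, which is continuous in $x$ on $\{t_x<\sigma\}$. The third application of (10) gives $|\phi_x(w)-G_0(x)|\le3s_0\gamma_1$, and (9) follows. ∎
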